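# Sharp Population-Sizing Laws for the Compact Genetic Algorithm on Pass/Fail Blocks and under Strong Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

The gambler's ruin model gives a heuristic equation for the population size that a genetic algorithm needs. We prove laws of this kind, with exact constants, for the compact Genetic Algorithm (cGA) without margins on sums of $m\to\infty$ subfunctions of disjoint blocks. Suppose first that every subfunction takes the values 0 and 1, and equals 1 on at least a fraction $\mu$ of its inputs, with $\mu$ bounded away from one. Then, without noise, population size $(1+\varepsilon)\sigma\sqrt{\pi m}\,\ln m/(2\mu)$ suffices for convergence to a global optimum with high probability, where $\sigma^2=\max_{\mu\le q\le1}q(1-q)$. This holds whatever the lengths and the structure of the blocks. The bound is a sharp threshold for concatenations of any fixed block that has density $\mu\ge1/2$ and favors no single allele, such as parity. We then allow copies of an arbitrary fixed real-valued subfunction, under Gaussian noise of variance $\nu^2\gg m$. Among population sizes $O(\nu\ln m)$ the sharp threshold is $\nu\sqrt\pi\,\ln m/(2\Gamma)$, where $\Gamma$ is an explicit geometric depth of the subfunction.

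## 1 Introduction

How large must the population of a Genetic Algorithm (GA) be for it to converge to the optimum? The standard answer is the gambler's ruin model (Harik et al., 1999a). For a sum of $m$ subfunctions of $k$ bits each, it prescribes the size

$$K=2^{k-1}\,\ln(1/\epsilon_{bb})\,\frac{\sqrt{\pi\big((m-1)\sigma_{bb}^2+\nu^2\big)}}{d_{bb}}. \tag{1}$$

Here $\epsilon_{bb}$ is the tolerated probability of losing a building block, $d_{bb}$ is its fitness advantage, $\sigma_{bb}^2$ is the variance of a subfunction, and $\nu^2$ is the variance of the evaluation noise. The factor $2^k$ is the reciprocal of the initial frequency of the building block. The derivation is heuristic. It assumes that recombination neither destroys nor creates building blocks, and that the other blocks act as Gaussian noise of constant variance.

Estimation of Distribution Algorithms (EDAs) replace the population by a probabilistic model. The simplest of them, the cGA (Harik et al., 1999b), stores one frequency per bit and simulates a population of size $K$ by steps of length $1/K$. Since it samples all bits independently, it breaks up every building block in every iteration. The derivation of (1) therefore does not apply to it when $k>1$.

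Several authors have studied the convergence of the cGA. Rastegar and Hariri (2006) approximated it by an Ordinary Differential Equation (ODE) and showed that, for an injective function, the stable corners are the local maxima. They left open non-injective functions, convergence rates and basins of attraction. Rudolph (2005) and Rastegar (2011) developed gambler's ruin bounds for single bits, the latter for all functions that are monotone in every bit. Rastegar also considered an exponential of the probability of sampling the whole optimum as a test function, but set it aside as intractable.

Runtime analysis began with linear functions (Droste, 2005). On OneMax, a large enough multiple of $\sqrt n\log n$ is a sufficient population size (Sudholt and Witt, 2016); see (Lengler et al., 2021) for smaller sizes and (Friedrich et al., 2017) for noise. In these results every bit has a preferred value. Concatenated parity has no such bits, yet experiments indicate that the cGA solves it in polynomial time (Chen and Yu, 2009). For a related model from population genetics, Livnat et al. (2014) proved that weak selection fixes a single Boolean trait if the population is polynomial in the number of genes, the inverse selection strength and the inverse initial frequency.

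This paper proves three results, all for $m\to\infty$.

1. Let each block be *pass/fail*, that is, $\{0,1\}$-valued, and pass on at least a fraction $\mu$ of its inputs, with $\mu$ bounded away from one. Then $1+\varepsilon$ times the size (1) suffices, with $2^{-k}$ replaced by $\mu$, $\epsilon_{bb}=1/m$, $d_{bb}=1$ and $\sigma_{bb}^2=\max_{\mu\le q\le1}q(1-q)$. The lengths of the blocks do not enter (Theorem 1).
2. For copies of a fixed pass/fail block of density $\mu\ge1/2$ that favors no single allele, the cGA fails with high probability below $1-\varepsilon$ times this size (Theorem 2 and Corollary 1). So (1) is exact there, including its constant. On these functions the initial vector is stationary for the ODE, which therefore predicts no progress at all.
3. For copies of any fixed real-valued subfunction, with $\nu^2\gg m$ and $K=O(\nu\ln m)$, the sharp threshold is (1) with $\epsilon_{bb}=1/m$ and with $d_{bb}2^{-k}$ replaced by a geometric quantity $\Gamma$ (Theorem 3).

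We know of no earlier proof of (1) for the cGA on blocks of interacting bits. Two ideas are borrowed. Livnat et al. (2014) observed that sampling moves Fourier weight to the first level, where selection turns it into fitness. The quantity $\Gamma$ is a quasipotential in the sense of Freidlin and Wentzell (1984), written in the metric of Agmon (1982).

Section 2 specifies the algorithm. Section 3 gives the definitions and computes the law of one step. Section 4 constructs an exponential supermartingale, studies $\Gamma$, and proves the convergence results. Section 5 concludes.

## 2 The Compact Genetic Algorithm

The cGA maintains a Probability Vector (PV) $p(t)\in\{0,\alpha,\dots,1\}^n$, where $\alpha=1/K$ and the population size $K$ is even. Figure 1 shows the algorithm for maximizing $g:\{0,1\}^n\to\mathbb R$. The case $\nu=0$ is the noise-free cGA. No margins are imposed on the frequencies.

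> *Step 1.* Put $t=0$ and $p(0)=(1/2,\dots,1/2)$.
>
> *Step 2.* Draw two independent solutions from the product distribution with means $p(t)$.
>
> *Step 3.* Evaluate $g$ at each, adding independent $N(0,\nu^2)$ errors. Call the one with the larger result $w$ and the other $l$. The first solution wins ties.
>
> *Step 4.* Put $p(t+1)=p(t)+\alpha(w-l)$ and increase $t$.
>
> *Step 5.* Return to Step 2 unless $p(t)\in\{0,1\}^n$.

Figure 1: The cGA with optional evaluation noise

The PV reaches a corner almost surely. Indeed, let $x$ maximize $g$ on the smallest face containing the PV. With positive probability, $x$ is drawn and beats the solution that differs from it in all unfixed bits, and at most $K$ such steps lead to $x$. We say that the cGA *succeeds* if the final corner is a global maximum of $g$.

## 3 Problem Formulation

The bits are partitioned into $m$ blocks, and $g(x)=\sum_{j=1}^m\varphi_j(x^{(j)})$. The variance of one observed fitness value is

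$$V=\nu^2+\sum_j\operatorname{Var}\varphi_j,$$

where the variances are taken under the current PV. When we discuss a single block, $\varphi$ is its subfunction, $k$ its length and $p$ its part of the PV. The letters $c,C$ denote positive constants that may change from line to line. They are absolute up to the end of the proof of Theorem 1.

**Definition 1.** Let $F(p)$ be the mean of $\varphi$ under $p$, a multilinear polynomial. Put $v_i=p_i(1-p_i)$, $a_i=\partial_iF(p)$ and

$$W_\ell=\sum_{|I|=\ell}(\partial_IF)^2\prod_{i\in I}v_i .$$

The expansion $\varphi(x)=\sum_I\partial_IF(p)\prod_{i\in I}(x_i-p_i)$ is orthogonal, so $\sum_{\ell\ge1}W_\ell=\operatorname{Var}\varphi$. If $0\le\varphi\le1$, this sum is at most $1/4$ and $|a_i|\le1$.

**Definition 2.** A block is *pass/fail* if $\varphi$ takes values in $\{0,1\}$. Its *density* is then $F(1/2,\dots,1/2)$. It is *unbiased* if every bit equals one in exactly half of the passing strings, or equivalently if all $a_i$ vanish at $(1/2,\dots,1/2)$.

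Parity of two or more bits is unbiased. So is every pass/fail block that is invariant under complementing all its bits.

**Definition 3.** Write $p_i=\sin^2y_i$ with $y\in[0,\pi/2]^k$, put $f(y)=F(p)$, and let $o$ be the center of the cube. Let $d(y,y')$ be the infimum of $\int|\nabla f|\,|dy|$ over rectifiable paths from $y$ to $y'$ in the cube. The *depth* of a nonconstant $\varphi$ is

$$\Gamma=\tfrac12\min_z\big\{d(o,z)+f(o)-\varphi(z)\big\}, \tag{2}$$

where $z$ ranges over the corners that do not maximize $\varphi$.

The symbol $\nabla$ always refers to $y$, so $|\nabla f|^2=4W_1$. Since $d(y,y')\ge|f(y)-f(y')|$, we have $\Gamma\ge0$. If gradient ascent from $o$ converges to a non-optimal corner, then $\Gamma=0$.

**Lemma 1.** Fix a block, or a union of blocks, and let $X,Y$ be independent samples of it. Let $R$ be the difference between the two observed fitness values that comes from the other blocks and the noise. Put $h(u)=E\operatorname{sgn}(u+R)$. Then the restriction of $(w,l)$ to the block has density $1+h(\varphi(X)-\varphi(Y))$ with respect to the law of $(X,Y)$.

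**Proof.** The variable $R$ is symmetric and independent of $(X,Y)$. Let $u=\varphi(x)-\varphi(x')$. The outcome $(x,x')$ arises from the two orders of sampling, with total weight $\Pr(u+R\ge0)+\Pr(u+R>0)=1+h(u)$. ⋄

We write $D=X-Y$ and $p'=p+\alpha D$, and $\Delta$ for the change of a quantity from $p$ to $p'$. For $0\le\varphi\le1$ and $0\le s\le1$, let $E_s$ denote expectation under the density $1+s(\varphi(X)-\varphi(Y))$. We call $s$ the *signal*. Since $h$ is odd, *an even function of $D$ has the same expectation under the true step, under $E_s$, and under $E_0$.*

**Lemma 2.**

(a) If all blocks are pass/fail, the step of each block has law $E_s$ with $s=h(1)$. Moreover $s\ge c/\sqrt{1+V}$, and $s\sqrt{\pi V}\to1$ uniformly as $V\to\infty$.

(b) If all subfunctions take values in $[0,1]$ and $\nu\ge1$, the step of each block has density $1+s(\varphi(X)-\varphi(Y))+e(X,Y)$. Here $e$ is antisymmetric, $|e|\le C\nu^{-3}$, and $1-m/\nu^2\le s\nu\sqrt\pi\le1$.

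**Proof.** (a) The first claim holds because $h$ is odd and $\varphi(X)-\varphi(Y)\in\{0,\pm1\}$. Let $\chi(u)=\prod_j\big(1-2\operatorname{Var}\varphi_j\,(1-\cos u)\big)$, with the product over the other blocks. This function is nonnegative, even and $2\pi$-periodic. Put $\psi(u)=e^{-\nu^2u^2}/u$. By Dirichlet's integral,

$$h(1)=\frac2\pi\int_0^\infty\sin u\;\chi(u)\psi(u)\,du=\frac2\pi\int_0^\pi\sin u\;\chi(u)\big[\psi(u)-\psi(2\pi-u)+\psi(2\pi+u)-\cdots\big]du .$$

The series alternates with decreasing terms, so it lies between $(1-u/\pi)\psi(u)$ and $\psi(u)$.

Let $V'=V-\operatorname{Var}\varphi$. The function $e^{-\nu^2u^2}\chi(u)$ is at most $\exp(-4V'u^2/\pi^2)$ on $[0,\pi]$, and equals $\exp(-V'u^2(1+O(u^2)))$ on $[0,1]$. Restricting the integral to $u\le(1+V)^{-1/2}$ gives the lower bound. Rescaling $u$ by $\sqrt{V'}$ and using dominated convergence gives the limit.

(b) Write $R=R_0+N$ with $N\sim N(0,2\nu^2)$ and $ER_0^2\le m/2$. The density of $R$ is even, and its second derivative is $O(\nu^{-3})$. Hence $h(u)=su+O(\nu^{-3})$ for $|u|\le1$, where $s$ is twice the density at zero. Finally $s\nu\sqrt\pi=E\exp(-R_0^2/4\nu^2)$. ⋄

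For a block with $0\le\varphi\le1$, define

$$\xi=K\Delta F,\qquad \omega=\Delta W_1,\qquad S=\sum_iv_i,$$

$$\beta=\sum_{\ell\text{ odd}}\alpha^{\ell-1}W_\ell,\qquad H=\sum_{\ell\ge2\text{ even}}\ell(2\alpha^2)^{\ell-1}W_\ell .$$

**Lemma 3.** For $K\ge4$ and $0\le s\le1$,

$$E_sD_i=2sv_ia_i,\qquad E_s\xi=2s\beta, \tag{3}$$

$$E_0\xi^2\le\min\{1/2,\;2(\beta+H)\},\qquad E_0W_1(p')\le\beta+H, \tag{4}$$

$$E_s\omega\ge H/4-2(s+\alpha^2)\beta, \tag{5}$$

$$E_s\Delta S\le-\alpha^2S+s^2W_1. \tag{6}$$

**Proof.** Write $D_I$ and $v_I$ for products over $I$. Multilinearity gives $\xi=\sum_{I\ne\emptyset}\alpha^{|I|-1}\partial_IF\,D_I$. Under $E_0$ the $D_I$ are orthogonal, and $E_0D_I^2=2^{|I|}v_I$. Also

$$E_0[(\varphi(X)-\varphi(Y))D_I]=(1-(-1)^{|I|})\,v_I\,\partial_IF .$$

This proves (3) and gives $E_0\xi^2=2\sum_{\ell\ge1}(2\alpha^2)^{\ell-1}W_\ell$.

The variable $A_i=\partial_iF(p')$ does not depend on $D_i$. Expanding it in the same way yields

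$$E_0W_1(p')=(1-2\alpha^2)\sum_iv_iE_0A_i^2=(1-2\alpha^2)\sum_{\ell\ge1}\ell(2\alpha^2)^{\ell-1}W_\ell. \tag{7}$$

Since $\ell(2\alpha)^{\ell-1}\le1$, we obtain (4).

For (5), split $A_i=A_i^{o}+A_i^{e}$ into its odd and even parts in $D$. Then

$$W_1(p')\ge\sum_iv_i\,\mathbf 1\{D_i=0\}\big(\tfrac12(A_i^o)^2-(A_i^e)^2\big).$$

The right side is even in $D$, so its expectation may be computed under $E_0$. There the event $D_i=0$ is independent of $A_i^o,A_i^e$ and has probability at least $1/2$. Hence $E_1W_1(p')\ge H/4-\beta$. By (7), $E_0W_1(p')\ge(1-2\alpha^2)(W_1+H)$. Now use $E_s=(1-s)E_0+sE_1$ and $W_1\le\beta$.

Finally,

$$E_s\Delta S=-2\alpha^2S+2s\alpha\sum_i(1-2p_i)v_ia_i\le-2\alpha^2S+2s\alpha\sqrt{SW_1},$$

which gives (6). ⋄

## 4 Analysis of the Compact Genetic Algorithm

The analysis has two stages. Sections 4.1 and 4.2 develop the tools for one block. Section 4.3 applies them to all blocks at once.

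### 4.1 An Exponential Supermartingale

If only $W_1$ were present, $KF$ would have drift $2sW_1$ and second moment $2W_1$ per step, like the fortune of a gambler with advantage $s$. The even levels add variance but no drift. By (5), however, they raise $W_1$. Adding a small multiple of $W_1$ to $KF$ therefore compensates for them.

We first need a tail bound for $\xi$ that does not depend on $k$. Its proof follows a familiar route from a Poincaré inequality to exponential moments (Aida and Stroock, 1994).

**Lemma 4.** For $K\ge4$, $E_0\sinh^2(\xi/4)\le\beta+H$.

**Proof.** Put $\Phi=\sinh(\xi/4)$. The inequality of Efron and Stein (1981) bounds $\operatorname{Var}\Phi$ by the sum of the expected variances in the single coordinates $D_i$. The $i$th of these variances is at most $v_i\sum_\pm(\Phi|_{D_i=\pm1}-\Phi|_{D_i=0})^2$, which does not depend on $D_i$. As $\Pr(D_i=0)\ge1/2$,

$$\operatorname{Var}\Phi\le2E_0\sum_{i:D_i=0}v_i\sum_\pm\big(\Phi|_{D_i=\pm1}-\Phi\big)^2 .$$

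Changing $D_i$ from $0$ to $\pm1$ changes $\xi$ by $\pm A_i$, where $|A_i|\le1$. So it changes $\Phi$ by at most $\frac14e^{1/4}|A_i|\cosh(\xi/4)$. Also $\sum_{i:D_i=0}v_iA_i^2\le W_1(p')\le1/4$. With (4), this gives

$$\operatorname{Var}\Phi\le\tfrac12E_0\big[W_1(p')(1+\Phi^2)\big]\le\tfrac12(\beta+H)+\tfrac18E_0\Phi^2 .$$

Next, $E_0\Phi=E_0(\Phi-\xi/4)$. We have $|\Phi-\xi/4|\le|\Phi|$ always, and $|\Phi-\xi/4|\le|\Phi|/20$ when $|\xi|\le2$. By (4), $\Pr(|\xi|>2)\le1/8$. The Cauchy–Schwarz inequality gives $(E_0\Phi)^2\le(1/20+8^{-1/2})^2E_0\Phi^2\le\frac14E_0\Phi^2$. Hence $\frac58E_0\Phi^2\le\frac12(\beta+H)$. ⋄

**Lemma 5.** There is an absolute constant $C_0$ with the following property. Let $K\ge4$, $0\le s\le1$, $0<\theta\le1/C_0$ and $Z=KF+12\theta W_1$. Then

$$E_se^{-\theta\Delta Z}\le1-\theta\beta\big[2s(1-C_0\theta)-\theta(1+C_0\theta+C_0\alpha^2)\big]-\tfrac12\theta^2H. \tag{8}$$

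**Proof.** We have $\Delta Z=\xi+12\theta\omega$. By (3) and (5),

$$E_s\Delta Z\ge2s\beta+3\theta H-24\theta(s+\alpha^2)\beta .$$

Since $\omega^2\le(W_1(p)+W_1(p'))/4$, (4) gives $E_0\omega^2\le(\beta+H)/2$. The density of $E_s$ is at most $1+s$, so

$$E_s(\Delta Z)^2\le2(1+s)(1+6\theta)^2(\beta+H).$$

For $\theta\le1/4$ we have $|\Delta Z|^3e^{\theta|\Delta Z|}\le C(\sinh^2(\xi/4)+\omega^2)$. By Lemma 4, its expectation is at most $C(\beta+H)$.

Insert the three estimates into $e^{-x}\le1-x+x^2/2+|x|^3e^{|x|}/6$. The coefficient of $H$ is at most $\theta^2[-3+2(1+6\theta)^2+C\theta]$. The coefficient of $\beta$ is at most

$$\theta\big[-2s+24\theta(s+\alpha^2)+\theta(1+s)(1+6\theta)^2+C\theta^2\big].$$

This gives (8) when $C_0$ is large enough. ⋄

### 4.2 Stationary Configurations and the Depth

**Lemma 6.** Let $\varphi$ be nonconstant and $\rho>0$.

(a) For each corner $z$ there are $\delta>0$ and a function $G$, smooth in $p$ on the closed cube, such that $|\nabla G|\le(|\nabla f|-\delta)_+$ and $G(o)-G(z)\ge d(o,z)-\rho$.

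(b) There are a non-optimal corner $z$ and a piecewise $C^1$ path $q:[0,T_0]\to(0,1)^k$ that starts at the center and satisfies $\|q(T_0)-z\|_1\le\rho/2$ and

$$\int_0^{T_0}\sum_iq_i(1-q_i)\big(b_i-a_i(q)\big)^2\le2\Gamma+\rho,\qquad\text{where } b_i=\frac{\dot q_i}{2q_i(1-q_i)}. \tag{9}$$

(c) If $\varphi$ is pass/fail with density $\mu$, then $\Gamma=\mu$.

**Proof.** In the coordinates $\tan(y_i/2)$, the stationary set $\{\nabla f=0\}$ is compact and semialgebraic. Such a set has finitely many components, and any two points of a component are joined within it by a semialgebraic path (Bochnak et al., 1998, Chapter 2). These paths have piecewise monotone coordinates, hence finite length. So each component has $d$-diameter zero, and $f$ has finitely many stationary values.

(a) Choose open neighborhoods of the components whose closures have total $d$-diameter at most $\rho/3$. Outside them, $|\nabla f|\ge\eta$ for some $\eta>0$. Define $d_\delta$ like $d$, but with the weight $(|\nabla f|-2\delta)_+$.

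Follow any path from $o$ to $z$. Whenever it meets one of the closures, skip to its last visit to that closure. This shows that

$$d(o,z)\le\rho/3+d_\delta(o,z)/(1-2\delta/\eta).$$

So $d_\delta(o,z)\ge d(o,z)-2\rho/3$ for small $\delta$.

The function $d_\delta(\cdot,z)$ is Lipschitz, and its gradient has norm at most $(|\nabla f|-2\delta)_+$ almost everywhere. Extend it to $\mathbb R^k$ by reflection in the faces, which preserves $|\nabla f|$. Convolve it with a smooth probability kernel of small support that is even in every coordinate. The result $G$ satisfies both inequalities. It is a rapidly convergent series of products of the functions $\cos(2n_iy_i)$, which are Chebyshev polynomials in $1-2p_i$. Hence it is smooth in $p$.

(b) Take a polygonal path that nearly attains (2), and traverse it with speed $\frac12|\nabla f|+\eta$. Then

$$|\dot y-\tfrac12\nabla f|^2=\eta^2+|\nabla f||\dot y|-\tfrac{d}{dt}f(y).$$

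The integral of $\eta^2$ is at most $\eta$ times the length of the path. So $\int|\dot y-\frac12\nabla f|^2$ can be made arbitrarily close to $2\Gamma$. A slight contraction toward $o$ moves the path into the open cube and changes the integral arbitrarily little. With $q_i=\sin^2y_i$, this integral is the one in (9).

(c) Every failing corner has $d(o,z)\ge\mu$, so it suffices to find one with equality. The set $\mathcal S=\{y:d(o,y)=\mu-f(y)\}$ is compact, contains $o$, and is forward invariant under $\dot y=-\nabla f$. Let $y^*$ minimize $f$ on $\mathcal S$. Then $y^*$ is stationary. Consider the smallest face containing it.

Suppose $F$ is not constant on that face. A nonconstant multilinear function has no interior local minimum, so there are points $y_n\to y^*$ with $f(y_n)<f(y^*)$. Gradient descent from $y_n$ accumulates at a stationary point $y_n'$ with $d(y_n,y_n')=f(y_n)-f(y_n')$. As there are finitely many stationary values, $f(y_n')$ is below $f(y^*)$ by a fixed amount. Every limit point of the $y_n'$ lies in $\mathcal S$, which contradicts the choice of $y^*$.

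So $F$ is constant on the face. The constant is a value of $\varphi$ and is at most $\mu<1$, so it is zero. Also $\nabla f$ vanishes on the face. Its corners are therefore failing corners in $\mathcal S$. ⋄

### 4.3 Convergence Results

All limits below are taken as $m\to\infty$. The population size and the noise level may depend on $m$.

**Theorem 1.** Fix $0<\varepsilon<1/2$. Let all blocks be pass/fail, of arbitrary lengths, with densities at least $\mu=\mu(m)\in(0,1-\varepsilon]$. Let $\nu\ge0$, and put

$$\bar V=\nu^2+m\max_{\mu\le q\le1}q(1-q),\qquad K^*=\frac{\sqrt{\pi\bar V}\,\ln m}{2\mu}. \tag{10}$$

If $K\ge(1+\varepsilon)K^*$, the cGA succeeds with probability tending to one, uniformly over the choice of the blocks. For $K\ge4$ it stops after at most $K^3(n/2+mK)$ iterations in expectation.

**Proof.** Choose $\delta>0$ with $(1-2\delta)(1+\varepsilon)>1$. Put $\bar s=(\pi\bar V)^{-1/2}$ and $\theta=2(1-2\delta)\bar s$. Since $\bar V\ge\varepsilon m/2$, both $\theta$ and $\alpha$ tend to zero.

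Let $\tau$ be the first time at which $V>(1+\delta)\bar V$. For large $m$, Lemma 2(a) shows that every block has signal at least $(1-\delta)\bar s$ before $\tau$. By Lemma 5, for each block, $e^{-\theta Z}$ stopped at $\tau$ is a supermartingale. Initially $Z\ge K\mu$, and $F\le x$ implies $Z\le Kx+3\theta$. The maximal inequality gives

$$\Pr\{F(p(t))\le x\text{ for some }t\le\tau\}\le\exp\big(-\theta K(\mu-x)+3\theta^2\big). \tag{11}$$

Now $\theta K\mu\ge(1-2\delta)(1+\varepsilon)\ln m$. Take $x=0$ and sum over the blocks. With probability tending to one, no block reaches a failing corner up to time $\tau$.

It remains to show that $\Pr(\tau<\infty)\to0$. If $\mu\le1/2$, then $V\le\bar V$ always. Otherwise, apply (11) with $x=\mu-\delta'$, where $\delta'=\delta\varepsilon/4$. The bound tends to zero. By Markov's inequality, with probability tending to one at most $\delta'm$ blocks have $F\le\mu-\delta'$ at some time up to $\tau$. On that event $V\le\bar V+2\delta'm\le(1+\delta)\bar V$ at all these times, so $\tau=\infty$.

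For the time bound, (3) and (6) show that $S-KF/2$ has drift at most $-\alpha^2S$. This is at most $-\alpha^3/2$ until the block reaches a corner. Since $-K/2\le S-KF/2\le k/4$, that takes at most $K^3(k/2+K)$ iterations in expectation. Sum over the blocks. ⋄

For a lower bound on $K$, it is not enough that the expected number of lost blocks be large, because all blocks share the same tournaments. We attach to each block a likelihood ratio that steers it to a wrong corner, and show that these ratios are almost uncorrelated.

**Theorem 2.** Let $\varphi$ be a fixed nonconstant subfunction with values in $[0,1]$ and depth $\Gamma$. Assume one of the following.

(U) All blocks are nonconstant, pass/fail and unbiased, their lengths are at most a fixed $k$, and $m^{1-o(1)}$ of them have subfunction $\varphi$. The noise level $\nu\ge0$ is arbitrary.

(N) All blocks have subfunction $\varphi$, and $\nu^2/m\to\infty$.

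Let $V_0$ be the initial value of $V$. If $\gamma=\limsup K/(\sqrt{\pi V_0}\,\ln m)$ is finite and $2\Gamma\gamma<1$, the probability of success tends to zero.

**Proof.** Let $J$ be the set of blocks with subfunction $\varphi$, and put $s=(\pi V_0)^{-1/2}$. In both cases $V_0\ge cm$, so $s^2=O(1/m)$. Passing to subsequences, and lowering $\gamma$ if necessary, we may assume that $sK/\ln m\to\gamma$ and that $K$ is either constant or tends to infinity.

*Step 1: a second moment bound.* Suppose that random variables $M_j\ge0$, $j\in J$, have mean one, are uniformly $o(|J|)$, and satisfy $E[M_iM_j]\le1+o(1)$ uniformly in $i\ne j$. Then their average has variance $o(1)$. Hence, for every event $\mathcal E$,

$$\Pr(\mathcal E)\le\max_jE[M_j\mathbf 1_{\mathcal E}]+o(1). \tag{12}$$

*Step 2: constant $K$.* At times $t<K/2$ all frequencies lie in $[\alpha,1-\alpha]$, so $V\ge cm$. By Lemma 1 and the central limit theorem, the step of any one or two blocks then has density $1+o(1)$, uniformly.

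Fix a non-optimal corner $z$. Let $M_j$ be the product, over these $K/2$ steps, of the indicator that block $j$ moves by $\alpha(2z-\mathbf 1)$, divided by its conditional probability. The $M_j$ are bounded and satisfy the conditions of Step 1. They vanish unless block $j$ ends at $z$. Applying (12) to the event of success settles this case.

*Step 3: parameters for $K\to\infty$.* If $\gamma>0$, put $L=sK$. If $\gamma=0$, put $L=\max\{sK,\sqrt{\min(K,\ln m)}\}$. In both cases let $r=L/K$. Then

$$s\le r\to0,\qquad L\to\infty,\qquad L=(\gamma+o(1))\ln m .$$

Put $\eta=1/(8k)$, $\Lambda=24/\eta$ and $T=\lceil\eta(K/r)\ln L\rceil$. Fix $\rho\in(0,1/2)$ so small that $\kappa=\max\{1/2,(2\Gamma+3\sqrt\rho)\gamma\}<1$. Take $z,q,b,T_0$ from Lemma 6(b). Choose $\delta\in(0,1/2)$ so small that the integral (9) remains at most $2\Gamma+\sqrt\rho$ when $a(q)$ is multiplied by any time-dependent factor in $[1-\delta,1+\delta]$.

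Let $\tau$ be the first time at which $|V-V_0|>\delta V_0$. By Lemma 2, for large $m$ and $t<\tau$, the step of each block has density

$$1+s_t(\varphi(X)-\varphi(Y))+O(s^3),\qquad|s_t-s|\le\delta s, \tag{13}$$

where $\varphi$ and $s_t$ are those of the block.

*Step 4: $\Pr(\tau\le T)\to0$.* Under (N), $\tau=\infty$ for large $m$. Under (U), consider any block, and let $\varrho=\max_i|p_i-1/2|$. Unbiasedness and $|\partial_{ii'}F|\le2$ give $|a_i|\le2k\varrho$. By (3), each frequency has drift of size at most $2kr\alpha\varrho$ before $\tau$. Doob's and Gronwall's inequalities give

$$E\max_{t\le T\wedge\tau}\varrho(t)\le C\alpha\sqrt T\,e^{2kr\alpha T}=O\big(L^{-1/4}\sqrt{\ln L}\big)\to0 .$$

The variance of a block is a Lipschitz function of $p$. So $E\max_{t\le T\wedge\tau}|V-V_0|=o(m)$, and Markov's inequality proves the claim.

*Step 5: the likelihood ratios.* Fix $j\in J$, and let $T_1=\lfloor T_0K/r\rfloor=o(T)$. Define $b_i^t=b_i(r\alpha t)$ for $t<T_1$, and $b_i^t=\Lambda(2z_i-1)$ for $t\ge T_1$. For $t<\tau$ put

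$$u_i=rb_i^t-s_ta_i(p(t)),\qquad U_t=\sum_iv_iu_i^2,$$

and for $t\ge\tau$ put $u=0$ and $U_t=0$. Let $D$ be the actual value of $w-l$ in the block, and let $e_t$ be the conditional mean of $u\cdot D$. By (13), $|e_t|\le Cs\sqrt{U_t}=O(rs)$. Define the positive martingale

$$N_j(t)=\prod_{t'<t}\frac{1+u(t')\cdot D(t')}{1+e_{t'}} .$$

Let $M_j$ be its value when it is stopped at time $T$ or on first exceeding $m^\kappa$. Then $M_j\le2m^\kappa=o(|J|)$.

For two different blocks, the product $(u\cdot D)(u'\cdot D')$ is even in $(D,D')$. So its conditional mean is zero. The product of their two factors therefore has conditional mean

$$\frac{1+e_t+e_t'}{(1+e_t)(1+e_t')}=1+O(r^2s^2).$$

Since $r^2s^2T=O(s^2L\ln L)\to0$, the conditions of Step 1 hold.

Let $Q$ be the probability measure with density $N_j(T)$. The products $D_iD_{i'}$ are even, so for $t<T\wedge\tau$,

$$E_Q[D_i\mid\text{past}]=\frac{2s_tv_ia_i+O(s^3v_i)+2v_iu_i}{1+e_t}=2rv_i\big(b_i^t+o(1)\big). \tag{14}$$

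*Step 6: under $Q$ the block is lost.* Up to time $T_1$, the martingale part of $p$ has variance $O(\alpha^2T_1)=O(1/L)$. By (14) and Gronwall's inequality,

$$\max_{t\le T_1\wedge\tau}\|p(t)-q(r\alpha t)\|_1\to0\quad\text{in }Q\text{-probability}. \tag{15}$$

So, outside an event of probability $o(1)$, either $\tau\le T_1$ or $\|p(T_1)-z\|_1\le\rho$. Condition on a history up to $T_1$ with $\tau>T_1$ and $\|p(T_1)-z\|_1\le\rho$.

Put $x_i=|p_i-z_i|$. By (14), from $T_1$ until $T\wedge\tau$, the drift of $x_i$ is at most $-\alpha r\Lambda v_i$. Hence the probability that some $x_i$ reaches $1/2$ in this period is at most $2\rho$. Moreover,

$$E_Q\sum_{T_1\le t<T\wedge\tau}\ \sum_iv_i\le\frac{\rho}{\alpha r\Lambda}. \tag{16}$$

Call bit $i$ *alive* at time $t\ge T_1$ if $t<\tau$ and $0<x_i<1/2$ at all times from $T_1$ to $t$. An alive bit moves with $Q$-probability at least $v_i\ge x_i/2$. For $|x'-x|\le x$,

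$$\sqrt{x'}\le\sqrt x+\frac{x'-x}{2\sqrt x}-c\,\frac{(x'-x)^2}{x^{3/2}} .$$

So the numbers $\lambda_t=E_Q[\sqrt{x_i(t)};\ i\text{ alive at }t]$ satisfy

$$\lambda_{t+1}\le(1-\alpha r\Lambda/4)\lambda_t-c\alpha^2\,Q(i\text{ alive at }t).$$

Let $T_2=\lfloor T/3\rfloor$. The first term gives $\lambda_{T_1+T_2}=O(L^{-\eta\Lambda/12})=O(L^{-2})$. Summing the second term over the next $T_2$ steps gives

$$Q(i\text{ alive at }T_1+2T_2)=O\big(L^{-2}/(\alpha^2T_2)\big)=O(1/L).$$

Let $\mathcal E$ be the event that $\tau>T$ and no block of $J$ is at $z$ at time $T$. We have shown that $Q(\mathcal E)\le2\rho+o(1)$.

*Step 7: the size of the likelihood ratio.* Write a factor of $N_j$ as $1+\zeta$. Then $|\zeta|=O(r)$, and under the original law $\zeta$ has conditional mean zero and variance $(2+o(1))U_t$. Under $Q$, therefore, $\ln(1+\zeta)$ has conditional mean $(1+o(1))U_t$ and second moment $O(r^2)$. Since $r^2T=o(L^2)$, Doob's inequality gives

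$$\max_{t\le T}\ln N_j(t)\le(1+o(1))\sum_{t<T}U_t+o(L)$$

with $Q$-probability tending to one.

The sum over $t<T_1$ is always $O(L)$. If $\gamma>0$, then $r=s$, and by (15) and the choice of $\delta$ this sum is at most $(2\Gamma+\sqrt\rho+o(1))L$ with $Q$-probability tending to one.

For $t\ge T_1$ we have $U_t\le r^2(\Lambda+2)^2\sum_iv_i$. By (16) and Markov's inequality, the rest of the sum is at most $\sqrt\rho\,L$, except with probability $C_k\sqrt\rho+o(1)$. Here $C_k$ depends only on $k$. So, whether $\gamma$ is positive or zero,

$$Q\big(\max_{t\le T}N_j(t)>m^\kappa\big)\le C_k\sqrt\rho+o(1).$$

Finally, $E[M_j\mathbf 1_{\mathcal E}]\le Q(\mathcal E)+Q(\max_{t\le T}N_j(t)>m^\kappa)$. Success implies $\mathcal E$ or $\tau\le T$. By (12) and Step 4, its probability is at most $2\rho+C_k\sqrt\rho+o(1)$. Let $\rho\to0$. ⋄

**Corollary 1.** Fix $\varepsilon>0$.

(a) Let $g$ consist of $m$ copies of a fixed unbiased pass/fail block of density $\mu\in[1/2,1)$. Let $\nu\ge0$, and put

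$$K^*=\frac{\sqrt{\pi\big(m\mu(1-\mu)+\nu^2\big)}\;\ln m}{2\mu}.$$

The probability of success tends to one if $K\ge(1+\varepsilon)K^*$, and to zero if $K\le(1-\varepsilon)K^*$.

(b) For every fixed dyadic rational $\mu\in(0,1)$ and every noise level, the constant in (10) cannot be lowered.

**Proof.** Part (a) follows from Theorems 1 and 2 and Lemma 6(c).

For (b), apply a Boolean function of density $\mu$ to the parities of disjoint pairs of bits. This gives an unbiased block of density $\mu$. If $\mu\ge1/2$, use (a). Otherwise take $\lfloor m/\ln m\rfloor$ such blocks, and let the others be two-bit parities. Then $V_0/\bar V\to1$, and Theorem 2 applies with $\Gamma=\mu$. ⋄

For example, noise-free concatenated parity has the sharp threshold $\frac12\sqrt{\pi m}\,\ln m$ for every fixed block length $k\ge2$. We now remove all restrictions on the fixed subfunction, in the presence of strong noise.

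**Theorem 3.** Let $g$ consist of $m$ copies of a fixed nonconstant $\varphi:\{0,1\}^k\to\mathbb R$ of depth $\Gamma$. Suppose that $\nu^2/m\to\infty$ and $K/(\nu\sqrt\pi\,\ln m)\to\gamma\in[0,\infty)$. Then the probability of success tends to one if $2\Gamma\gamma>1$, and to zero if $2\Gamma\gamma<1$.

**Proof.** Shifting $\varphi$, or scaling $\varphi$ and $\nu$ together, changes neither the process nor $\Gamma\gamma$. So assume $0\le\varphi\le1$. The second claim is case (N) of Theorem 2.

Let $2\Gamma\gamma>1$ and $s=1/(\nu\sqrt\pi)$. Then $sK=(\gamma+o(1))\ln m$ and $ms^2\to0$. By Lemma 2(b), every block always has a signal $s_t\in[(1-o(1))s,\,s]$, with an error of $O(s^3)$ in the density.

We first bound the time. Since $|\xi|\le\|D\|_1$, $|\Delta S|\le\alpha\|D\|_1$ and $E_0\|D\|_1=2S$, the error term changes the drift of $S-sKF$ by $O(s^3\alpha+s^4)S=o(\alpha^2)S$. By (3) and (6), this drift is at most $-\alpha^2S/2$. So a block reaches a corner after $O(K^3(k+sK))=O(s^{-3}\ln^4m)$ iterations in expectation. Let $T=\lfloor s^{-6}\rfloor$. All blocks are at corners at time $T$, except with probability $O(ms^3\ln^4m)\to0$.

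Fix a block and a non-optimal corner $z$. Choose $\rho>0$ with $(2\Gamma-\rho)\gamma>1$, and take $\delta$ and $G$ from Lemma 6(a). Put

$$Z=KF+12sW_1,\qquad\Psi=\exp\big(-s(Z+KG)\big).$$

We claim that one step multiplies $\Psi$ by at most $1+Cs^6$ in conditional expectation.

Suppose $|\nabla f|\ge\delta/2$. The increment of $Z+KG$ is $\sum_i(a_i+\partial_iG)D_i+O(\alpha)$. Since $\alpha=o(s)$, Taylor's formula and (3) show that the expected factor is

$$1-2s^2\sum_iv_ia_i(a_i+\partial_iG)+s^2\sum_iv_i(a_i+\partial_iG)^2+o(s^2)=1+\frac{s^2}4\big(|\nabla G|^2-|\nabla f|^2+o(1)\big).$$

This is less than one for large $m$, because $|\nabla f|^2-|\nabla G|^2\ge\delta^2/4$.

Suppose $|\nabla f|<\delta/2$. One step moves $y$ by $O(\sqrt\alpha)$, so $G$ does not change. Lemma 5 with $\theta=s$ bounds the expected factor under $E_{s_t}$ by $1-s^2(\beta+H)/2$. The error in the density has mean zero, so it adds at most $Cs^4E_0|\Delta Z|\le Cs^4\sqrt{\beta+H}$. The total is at most $1+Cs^6$, which proves the claim.

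Hence $E\Psi(p(T))\le e^C\Psi(p(0))$. As $W_1(z)=0$, Markov's inequality gives

$$\Pr(p(T)=z)\le e^C\exp\big(-sK[f(o)-\varphi(z)+G(o)-G(z)]\big)\le e^Ce^{-sK(2\Gamma-\rho)}=o(1/m).$$

Sum over the $m$ blocks and the finitely many corners $z$. ⋄

For the Royal Road function, where each block passes on exactly one of its $2^k$ strings, $\Gamma=2^{-k}$. Under strong noise the threshold is thus $2^{k-1}\nu\sqrt\pi\,\ln m$, exactly as (1) predicts. If $\Gamma=0$, Theorem 3 shows that no population size $O(\nu\ln m)$ suffices.

## 5 Conclusion

The gambler's ruin equation was derived for an algorithm that keeps building blocks intact. We have shown that it also governs the cGA, which keeps none. With the variance term taken at its largest relevant value, it gives a sufficient population size for pass/fail blocks of any length and structure. It is the sharp threshold for copies of a fixed unbiased pass/fail block of density at least one half. Under strong noise it extends to every fixed subfunction, with the depth $\Gamma$ measuring how far the initial vector lies inside the basin of the global maxima.

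Some cases remain open. Without strong noise, we have not determined the threshold for biased blocks such as those of the Royal Road function, or for identical unbiased blocks of density below one half. There the signal can change while a block is being lost, and we expect a time-dependent version of (2) to be needed. Noise-free subfunctions with three or more values are harder, because the function $h$ of Lemma 1 stops being nearly linear when few blocks remain unfixed. Overlapping blocks and the cGA with margins are also outside the present results.
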